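# The multigrid approximation property for planar M-matrices with arbitrary coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study symmetric positive definite, diagonally dominant M-matrices whose graph, with the Dirichlet boundary counted as one node, is planar. Five point discretizations of 2D diffusion problems with arbitrary jumps and anisotropies belong to this class. After an arbitrarily small perturbation, such a matrix is encoded by a convex polyhedral surface. The convex hull of any subset of its vertices then defines a planar coarse grid M-matrix and a three point interpolation.

We prove that these satisfy the approximation property of classical multigrid theory, in an explicit diagonal norm, with a constant at most twice the gap between the two surfaces. No regularity, contrast or mesh assumption is needed. When the gap is comparable to the smallest vertex height, which can always be arranged, the property holds for Jacobi smoothing with an absolute constant. We deduce explicit V cycle bounds. We also construct a V cycle with one local Jacobi pre- and post-smoothing step per level, $\mathcal O(n)$ cost and an absolutely bounded condition number. The set-up requires two solves with the system matrix and is not claimed to have linear cost.

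**keywords:** algebraic multigrid, approximation property, V cycle, planar networks, mixed area.

**AMS classification:** 65F08, 65N55, 52A39.

## 1 Introduction

Consider a linear system

$$Au=b ,\tag{1.1}$$

where $A$ is an $n\times n$ symmetric positive definite matrix with nonpositive offdiagonal entries and nonnegative row sums. It describes an electrical network: nodes $i,j$ are joined by the conductance $-a_{ij}$, and node $i$ is joined to a ground node by a conductance equal to its row sum. We call $A$ a *planar M-matrix* if this network, ground included, is planar. The main example is the five point discretization of $-\partial_x a_x\partial_x u-\partial_y a_y\partial_y u=f$ on a rectangle, with Dirichlet conditions on part of the boundary, Neumann conditions elsewhere, and arbitrary positive coefficients.

Split the unknowns into fine nodes (block 1) and coarse nodes (block 2), and let

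$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad S=A_{22}-A_{21}A_{11}^{-1}A_{12},\qquad D=\operatorname{diag}(A).$$

Multilevel methods replace $S$ by a sparse matrix $A_c$ and proceed recursively. Notay [13] showed that smoothing makes the V cycle of this block factorization independent of the number of levels, provided an approximation property holds. For Jacobi smoothing, the essential requirement is

$$S^{-1}-A_c^{-1}\le c\,D_2^{-1}.\tag{1.2}$$

Here and below, matrix inequalities refer to quadratic forms. The counterpart of (1.2) for multigrid with an interpolation $P$ is [3]

$$A^{-1}-PA_c^{-1}P^T\le c\,D^{-1}.\tag{1.3}$$

These conditions are much stronger than spectral equivalence, since they force the relative error to vanish on smooth vectors. They are usually derived from $H^2$ regularity, which rough coefficients destroy. In [13], (1.2) is verified for the Laplacian. For jumps inside the coarse cells the method is described there as empirical, with the suggestion that (1.2) might nevertheless survive.

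We show that it does survive in the plane, for suitable coarse nodes and coarse matrices. Up to an arbitrarily small perturbation, every planar M-matrix comes from a convex polyhedral surface with one vertex per unknown. This surface defines a positive diagonal matrix $\Lambda$. Taking the convex hull of the coarse vertices raises the other vertices by at most some amount $\delta$, and defines a planar M-matrix $A_c$ and a linear interpolation $P$. Our results for these matrices are as follows.

- For **every** choice of coarse nodes (Theorem 3.1),
$$0\le S^{-1}-A_c^{-1}\le\tfrac{\delta}{2}\,\Lambda_2^{-1},\qquad 0\le A^{-1}-PA_c^{-1}P^T\le 2\delta\,\Lambda^{-1}.$$
- Suppose that $\delta$ is at most $\rho$ times the smallest gap created by removing one vertex. Then (1.2) and (1.3) hold with $c=\rho$ and $c=4\rho$. If this is so on all levels and the blocks $A_{11}$ are diagonal, the V cycle of [13], with $\nu$ damped Jacobi pre- and post-smoothing steps on every level, has condition number at most $1+\rho/\nu$ (Theorem 3.2).
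- There is always a hierarchy with an absolute $\rho$ on which a V cycle with one local Jacobi pre- and post-smoothing step costs $\mathcal O(n)$ operations and has an absolutely bounded condition number (Theorem 4.1). This cycle uses compressed versions of unusually long matrix rows.

Linear cost preconditioners are already known for these matrices. Koutis and Miller [9] treat planar Laplacians by recursive inner iterations. Lee, Peng and Spielman [10] treat all diagonally dominant matrices by block elimination. Their errors add up over the levels, so the Schur complements must be approximated with increasing accuracy and increasing stencils. The aggregation method of [12] has a guaranteed rate but relies on polynomial acceleration between levels. Estimates like (1.3) for rough coefficients have been obtained by enlarging the supports of the coarse basis functions [8, 11]. What is new here is the approximation property itself, with absolute constants and planar coarse matrices. It prevents errors from accumulating even though every level has the same accuracy.

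The geometric construction is not ours. It combines Tutte's embedding [19] with Maxwell's lifting. Desbrun, Donaldson and Owhadi [5], building on [14], proposed to coarsen 2D conductivities by interpolating a convex potential on a weighted Delaunay triangulation. Their error bound depends on the contrast and on the distortion of the harmonic coordinates. Basok, Chelkak, Laslier and Russkikh [2] prove convergence of discrete Green's functions when the potentials converge to a uniformly convex limit. We avoid such hypotheses by using Minkowski's inequality for mixed areas in place of elliptic regularity.

Section 2 presents the construction. Section 3 proves the approximation property and the V cycle bounds. Section 4 treats the choice of coarse nodes and the complexity.

## 2 Convex lifting and coarse grid matrices

Let $\Omega\subset\mathbb R^2$ be a convex polygon. Let $\mathcal P$ be the space of continuous piecewise linear functions on $\Omega$, and $\mathcal P_0$ the subspace of those vanishing on $\partial\Omega$. Any finite family in $\mathcal P$ is piecewise linear on a common triangulation.

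Let $J$ be the rotation by $\pi/2$. For $a\in\mathcal P$ and an edge $xy$ not contained in $\partial\Omega$, define $c_{xy}(a)=c_{yx}(a)$ by

$$\nabla a|_{\rm left}-\nabla a|_{\rm right}=c_{xy}(a)\,J(y-x),\tag{2.1}$$

where left and right refer to the direction from $x$ to $y$. The function $a$ is convex if and only if all $c_{xy}(a)$ are nonnegative. For $u,v\in\mathcal P_0$, set

$$E_a(u,v)=\sum_{xy}c_{xy}(a)\,\bigl(u(x)-u(y)\bigr)\bigl(v(x)-v(y)\bigr).\tag{2.2}$$

Each term is the jump of the normal derivative of $a$, times the integral along the edge of the product of the tangential derivatives of $u$ and $v$. Hence $E_a$ does not depend on the common triangulation used. It is linear in $a$, and nonnegative definite when $a$ is convex.

A *lifted network* consists of the following data:

- a triangulation $T$ of $\Omega$, with interior vertices $X$ and boundary vertices $\Gamma$;
- a convex function $\sigma$, piecewise linear on $T$, whose subdifferential $K_x=\partial\sigma(x)$ has positive area $\mu_x$ for every $x\in X$.

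For $u\in\mathbb R^X$, let $\bar u\in\mathcal P_0$ be its interpolant on $T$. The matrices of the network are defined by

$$u^TAu=E_\sigma(\bar u,\bar u),\qquad \Lambda=\operatorname{diag}(\mu_x),\qquad D=\operatorname{diag}(A)=\operatorname{diag}(d_x).$$

The edges at $x$ with $c_{xy}(\sigma)>0$ point along the outer normals of the polygon $K_x$, so one of them increases the first coordinate. Every node is therefore connected to $\Gamma$, and $A$ is positive definite. Thus $A$ is a planar M-matrix. The converse is classical, up to a perturbation.

**Lemma 2.1** *Let $A$ be a planar M-matrix. There is a nonnegative definite matrix $A'$ such that $A+\eta A'$ is the matrix of a lifted network for every $\eta>0$.*

**Proof** Add two grounded nodes that form a triangular face with the ground, and take this face as the outer one. Complete the graph to a simple plane triangulation, and give the new edges conductance $\eta$. This defines $A+\eta A'$.

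Place the three grounded nodes at the corners of a triangle $\Omega$. Place the other nodes so that

$$\sum_yc_{xy}\,(y-x)=0\qquad(x\in X),\tag{2.3}$$

where $c_{xy}$ are the conductances. Tutte's theorem [19, 6] states that positive weights in (2.3) yield a straight line embedding with nondegenerate triangles.

By (2.3), the vectors $c_{xy}J(y-x)$ sum to zero around every interior vertex. They are therefore the jumps of a vector field that is constant on each triangle. Since the jumps are normal to the edges, this field is the gradient of some $\sigma\in\mathcal P$, and $c_{xy}(\sigma)=c_{xy}>0$. The sides $c_{xy}J(y-x)$ of $K_x$ are not all parallel, so $\mu_x>0$. ■

From now on $A$ is the matrix of a lifted network. Remark 3.1 explains how to remove the perturbation.

Split $X$ into a nonempty set $F$ of fine nodes and a possibly empty set $C$ of coarse nodes. Let $\sigma_c$ be the largest convex function on $\Omega$ that agrees with $\sigma$ on $C\cup\Gamma$. Put

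$$\psi=\sigma_c-\sigma,\qquad \delta=\max_{x\in F}\psi(x).\tag{2.4}$$

Then $\psi\in\mathcal P_0$, $\psi\ge0$, and $\psi=0$ on $C$. We call $\delta$ the *gap* of the coarsening.

For $x\in C$ one has $\partial\sigma_c(x)\supset K_x$. Triangulating the faces of $\sigma_c$ therefore gives a lifted network $(T_c,\sigma_c)$ with interior vertices $C$ and boundary vertices $\Gamma$. **We take its matrix as $A_c$.** For $v\in\mathbb R^C$, let $\hat v\in\mathcal P_0$ be its interpolant on $T_c$, and define

$$Pv=\hat v|_X,\qquad P=\begin{pmatrix}P_1\\I\end{pmatrix}.$$

By planarity, $A_c$ has at most $7|C|$ nonzero entries. The matrix $P$ is nonnegative and has at most three nonzero entries per row.

The *height* $\tau_x$ of a node is the gap for $F=\{x\}$. Gaps and heights have a useful dual description. For $p\in\mathbb R^2$, let

$$g_x(p)=p\cdot x-\sigma(x),\qquad g=\max_{X\cup\Gamma}g_x,\qquad g^c=\max_{C\cup\Gamma}g_x,\qquad \gamma_x=\min_{y\in X\cup\Gamma,\ y\ne x}(g_x-g_y).$$

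The function $\gamma_x$ is concave. Since $\sigma_c(x)=\max_p\bigl(p\cdot x-g^c(p)\bigr)$, we have

$$K_x=\{\gamma_x\ge0\},\qquad \tau_x=\max\gamma_x>0,\qquad \delta=\max\,(g-g^c).\tag{2.5}$$

Heights cannot decrease when other nodes are removed, and $\psi(x)\ge\tau_x$ on $F$. We call a coarsening *$\rho$-admissible* if

$$\delta\le\rho\,\min_{x\in X}\tau_x .\tag{2.6}$$

## 3 Theoretical analysis

Let $u,v\in\mathcal P$, and let $z$ be an interior vertex of a common triangulation. Denote by $p_j$ and $q_j$ the gradients of $u$ and $v$ on the triangles around $z$, in counterclockwise order. With $p\times q=\det(p,q)$, define the symmetric bilinear form

$$Q_z(u,v)=\tfrac14\sum_j\bigl(p_{j-1}\times q_j+q_{j-1}\times p_j\bigr).$$

Refining the triangulation does not change $Q_z$. Moreover, $Q_z(u,v)=0$ if $u$ and $v$ are both piecewise linear on a triangulation that does not have $z$ as a vertex. If $u$ and $v$ are convex near $z$, then $Q_z(u,v)$ is the mixed area of the polygons $\partial u(z)$ and $\partial v(z)$. In particular, $Q_x(\sigma,\sigma)=\mu_x$.

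**Lemma 3.1** *For $a,u\in\mathcal P$,*

$$2Q_z(a,u)=\sum_yc_{zy}(a)\bigl(u(y)-u(z)\bigr).\tag{3.1}$$

*For $u,v\in\mathcal P_0$,*

$$E_a(u,v)=-2\sum_zv(z)\,Q_z(a,u)\qquad(a\in\mathcal P),\tag{3.2}$$

$$E_a(u,v)=-2\sum_za(z)\,Q_z(u,v)\qquad(a\in\mathcal P_0).\tag{3.3}$$

**Proof** Let $p_j,q_j$ be the gradients of $u,a$, and let the edge $zy$ separate triangles $j-1$ and $j$. Then $u(y)-u(z)=\frac12(p_{j-1}+p_j)\cdot(y-z)$. By (2.1) and the identity $p\times Je=p\cdot e$, the right hand side of (3.1) equals

$$\tfrac12\sum_j(p_{j-1}+p_j)\times(q_j-q_{j-1})=2Q_z(a,u).$$

Summation by parts in (2.2) now gives (3.2). If $a\in\mathcal P_0$, then (3.2) shows that $E_a(u,v)=E_u(a,v)=E_u(v,a)$. Applying (3.2) to the last expression gives (3.3). ■

For $x\in X$, let $\mathcal V_x$ be the space of continuous functions on the star of $x$ that are linear on its triangles, taken modulo affine functions. By (3.1), $Q_x$ is well defined on $\mathcal V_x$. So is

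$$\Delta_x(a,b)=\mu_x^{-1}Q_x(\sigma,a)\,Q_x(\sigma,b)-Q_x(a,b).$$

**Lemma 3.2** *The form $\Delta_x$ is nonnegative definite. For $u\in\mathbb R^X$ and $f=Au$,*

$$Q_x(\bar u,\bar u)\le\frac{f_x^2}{4\mu_x},\qquad \sum_{x\in X}Q_x(\bar u,\bar u)\ge0,\qquad \sum_{x\in X}\Delta_x(\bar u,\bar u)\le\tfrac14\|f\|_{\Lambda^{-1}}^2 .\tag{3.4}$$

*Moreover,*

$$\tau_xd_x\le2\mu_x .\tag{3.5}$$

**Proof** Minkowski's inequality [17] states that the mixed area of two compact convex planar sets satisfies $V(K,K')^2\ge V(K,K)\,V(K',K')$.

Let $b\in\mathcal V_x$ have nodal values $|y-x|$. It is the gauge of a polygon inscribed in a circle about $x$, so all $c_{xy}(b)$ are positive. Put $s=\sigma+\varepsilon b$ with $\varepsilon>0$. For any $a\in\mathcal V_x$, the function $a+\lambda s$ is convex near $x$ when $\lambda$ is large. Hence

$$Q_x(s,a+\lambda s)^2-Q_x(s,s)\,Q_x(a+\lambda s,a+\lambda s)\ge0 .$$

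This expression does not depend on $\lambda$. Setting $\lambda=0$ and letting $\varepsilon\to0$ gives $\Delta_x(a,a)\ge0$. Since $f_x=-2Q_x(\sigma,\bar u)$ by (3.1), the first inequality in (3.4) follows.

The function $\chi=\max\bigl(-1,-\lambda\operatorname{dist}(\cdot,\partial\Omega)\bigr)$ is convex and belongs to $\mathcal P_0$. It equals $-1$ on $X$ for large $\lambda$. By (3.3),

$$0\le E_\chi(\bar u,\bar u)=2\sum_xQ_x(\bar u,\bar u).$$

This is the second inequality in (3.4), and it implies the third.

Finally, let $p$ maximize $\gamma_x$. By (3.1),

$$2\mu_x=\sum_yc_{xy}(\sigma)\bigl(\sigma(y)-\sigma(x)-p\cdot(y-x)\bigr)\ge\tau_xd_x.\qquad■$$

The last inequality in (3.4) is our substitute for $H^2$ regularity. It is a discrete, affine invariant analogue of the Miranda–Talenti estimate $\|\nabla^2u\|\le\|\Delta u\|$ on convex domains. A link between mixed volume inequalities and estimates of this type is developed in [18]. We can now prove the main result.

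**Theorem 3.1** *For every lifted network and every splitting $X=F\cup C$ with gap $\delta$,*

$$S\le P^TAP\le A_c,\tag{3.6}$$

$$0\le S^{-1}-A_c^{-1}\le\tfrac\delta2\,\Lambda_2^{-1},\tag{3.7}$$

$$\|u-Pu_2\|_\Lambda\le\delta\,\|Au\|_{\Lambda^{-1}}\qquad\forall u,\tag{3.8}$$

$$0\le A^{-1}-PA_c^{-1}P^T\le2\delta\,\Lambda^{-1}.\tag{3.9}$$

**Proof** Fix $u$, and put $f=Au$, $v=u_2$ and $w=\bar u-\hat v\in\mathcal P_0$. The function $w$ vanishes on $C$. By (3.2), for every $\varphi\in\mathcal P_0$,

$$E_\sigma(\bar u,\varphi)=\sum_{x\in X}f_x\,\varphi(x),\qquad E_{\sigma_c}(\hat v,\varphi)=\sum_{x\in C}(A_cv)_x\,\varphi(x).\tag{3.10}$$

In particular, $\bar u$ minimizes $E_\sigma$ among the functions in $\mathcal P_0$ with the same values on $X$.

Since $Q_z(\hat v,\hat v)$ vanishes off $C$ and $\psi$ vanishes on $C$, (3.3) gives $E_\psi(\hat v,\hat v)=0$. Therefore

$$v^TA_cv=E_\sigma(\hat v,\hat v)\ge(Pv)^TA(Pv)\ge v^TSv .\tag{3.11}$$

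This proves (3.6), and hence the lower bounds in (3.7) and (3.9).

Next, (3.3) and the first two inequalities in (3.4) give

$$E_\psi(\bar u,\bar u)=-2\sum_X\psi(x)\,Q_x(\bar u,\bar u)\le2\sum_X\bigl(\delta-\psi(x)\bigr)Q_x(\bar u,\bar u)\le h,$$

where

$$h=\sum_X\bigl(\delta-\psi(x)\bigr)\frac{f_x^2}{2\mu_x}.$$

By (3.10), $E_{\sigma_c}(\hat v,w)=0$. Thus

$$0\le E_{\sigma_c}(w,w)=E_{\sigma_c}(\bar u,\bar u)-v^TA_cv\le u^TAu+h-v^TA_cv .\tag{3.12}$$

If $f_1=0$, then $u^TAu=f_2^Tv=f_2^TS^{-1}f_2$. In that case (3.12) yields

$$f_2^TA_c^{-1}f_2\ge2f_2^Tv-v^TA_cv\ge f_2^TS^{-1}f_2-h,$$

which proves (3.7).

For general $f$, (3.10) and (3.11) give

$$E_\sigma(w,w)=u^TAu-2f^TPv+v^TA_cv=2\sum_Ff_xw(x)-u^TAu+v^TA_cv.\tag{3.13}$$

Adding (3.12), we obtain

$$W:=E_{\sigma+\sigma_c}(w,w)\le2\sum_Ff_xw(x)+h .\tag{3.14}$$

To bound $W$ from below, take a common refinement of $T$ and $T_c$. For $\varepsilon>0$, let $\varphi\in\mathcal P_0$ interpolate $w^2/(\psi+\varepsilon)$ on this refinement. For $\alpha,\beta>0$ and real $r,s$,

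$$(\alpha-\beta)\bigl(r^2/\alpha-s^2/\beta\bigr)\le(r-s)^2 .$$

We apply this on every edge, with $\alpha,\beta$ the values of $\psi+\varepsilon$ and $r,s$ the values of $w$. As $\sigma+\sigma_c$ is convex, (3.2) gives

$$W\ge E_{\sigma+\sigma_c}(\psi,\varphi)=2\sum_z\varphi(z)\bigl(Q_z(\sigma,\sigma)-Q_z(\sigma_c,\sigma_c)\bigr)=2\sum_F\mu_x\varphi(x).$$

The last equality holds because $Q_z(\sigma_c,\sigma_c)$ vanishes off $C$ and $\varphi$ vanishes on $C$. Letting $\varepsilon\to0$,

$$W\ge2\sum_F\mu_x\frac{w(x)^2}{\psi(x)}\ge\frac2\delta\,\|u-Pv\|_\Lambda^2 .\tag{3.15}$$

It follows that $2\sum_Ff_xw(x)\le\sum_F\psi(x)f_x^2/\mu_x+W/2$. Inserting this in (3.14),

$$W\le\sum_X\bigl(\delta+\psi(x)\bigr)\frac{f_x^2}{\mu_x}\le2\delta\,\|f\|^2_{\Lambda^{-1}}.$$

Together with (3.15), this proves (3.8). Finally, $f^TPA_c^{-1}P^Tf\ge2f^TPv-v^TA_cv$. By (3.13),

$$f^T\bigl(A^{-1}-PA_c^{-1}P^T\bigr)f\le E_\sigma(w,w)\le W,$$

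which proves (3.9). ■

Inequality (3.6) is closely related to the minimal energy property of Delaunay and weighted Delaunay triangulations [16, 7, 5]. The constant 2 in (3.9) cannot be lowered below $1/2$, since $A^{-1}=\delta/(2\mu_x)$ for a single node in a triangle with $C=\emptyset$.

We now turn to Jacobi smoothing. Given an approximation $M_c$ to $A_c^{-1}$, the multigrid correction and the inverse of the block factorization of [13] are, respectively,

$$G_{\rm mg}(M_c)=PM_cP^T,\qquad G_{\rm bf}(M_c)=\begin{pmatrix}A_{11}^{-1}&0\\0&0\end{pmatrix}+p_AM_c\,p_A^T,\qquad p_A=\begin{pmatrix}-A_{11}^{-1}A_{12}\\I\end{pmatrix}.$$

**Corollary 3.1** *For a $\rho$-admissible coarsening, (1.2) holds with $c=\rho$ and (1.3) holds with $c=4\rho$. If in addition $A_{11}$ is diagonal, then*

$$0\le A^{-1}-G_{\rm bf}(A_c^{-1})\le\rho\,D^{-1}.\tag{3.16}$$

**Proof** By (3.5), $\delta\Lambda^{-1}\le2\rho D^{-1}$, which gives the first two claims.

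The matrix in (3.16) equals $p_A(S^{-1}-A_c^{-1})p_A^T$, so it is nonnegative definite. In the notation of the previous proof, $p_A^Tf=Sv$. Using $SA_c^{-1}S\ge2S-A_c$ and (3.12), its quadratic form at $f$ is at most

$$v^T(A_c-S)v\le u^TAu-v^TSv+h=\sum_Ff_x^2/d_x+h .$$

By (3.5), the coefficient of $f_x^2/d_x$ in $h$ is at most $(\delta-\psi(x))/\tau_x$. This is at most $\rho$ on $C$ and at most $\rho-1$ on $F$. ■

Consider now node sets $X=X_0\supset X_1\supset\dots\supset X_\ell=\emptyset$, numbered from the finest level, with matrices $A_k$ obtained as in Section 2. With $R_k=\frac12D_k^{-1}$ and $M_\ell$ the empty matrix, the V cycle preconditioner $M_0$ is defined by

$$I-M_kA_k=(I-R_kA_k)^\nu\,\bigl(I-G(M_{k+1})A_k\bigr)\,(I-R_kA_k)^\nu .\tag{3.17}$$

**Theorem 3.2** *Assume that every coarsening is $\rho$-admissible. Let either $G=G_{\rm mg}$ and $c=4\rho$, or, if all blocks $A_{11}$ are diagonal, $G=G_{\rm bf}$ and $c=\rho$. Then, for all $\nu\ge1$,*

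$$\frac{\nu}{\nu+c}\,A^{-1}\le M_0\le A^{-1},\qquad\text{and hence}\qquad\kappa(M_0A)\le1+\frac c\nu .$$

**Proof** We use the classical induction of [3] and [13, Theorem 3.1]. Put $\theta=\nu/(\nu+c)$, and assume $\theta A_{k+1}^{-1}\le M_{k+1}\le A_{k+1}^{-1}$. Then

$$\theta\, G(A_{k+1}^{-1})\le G(M_{k+1})\le G(A_{k+1}^{-1}).$$

By (3.9) and Corollary 3.1,

$$0\le A_k^{-1}-G(M_{k+1})\le(1-\theta)A_k^{-1}+\theta cD_k^{-1}=(1-\theta)\bigl(A_k^{-1}+2\nu R_k\bigr).$$

The eigenvalues $\xi$ of $R_kA_k$ lie in $[0,1]$, where $(1-\xi)^{2\nu}(1+2\nu\xi)\le1$. Thus (3.17) gives $0\le A_k^{-1}-M_k\le(1-\theta)A_k^{-1}$. ■

**Remark 3.1** Let $A$ be any planar M-matrix and let $\varepsilon>0$. In Lemma 2.1, choose $\eta$ so small that $A_\eta=A+\eta A'$ satisfies

$$A_\eta\le(1+\varepsilon)A,\qquad A^{-1}-A_\eta^{-1}\le\varepsilon D^{-1}.$$

The coarse matrix and interpolation built from $A_\eta$ then satisfy (1.2) and (1.3) for $A$ itself, with constants increased by $\varepsilon$. Any condition number bound for $A_\eta$ holds for $A$ up to the factor $1+\varepsilon$.

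**Model problem analysis**

Take the integer grid on a square with Dirichlet conditions, horizontal conductances $a$ and vertical conductances $b$. No perturbation is needed: $\sigma$ interpolates $\frac12(bx_1^2+ax_2^2)$, and

$$\mu_x=ab,\qquad\tau_x=\tfrac12\min(a,b).$$

For $a=b=1$, red-black coarsening has $\rho=1$ and standard coarsening has $\rho=2$. In the latter case $A_c$ has, away from the boundary, the five point stencil given by the scaling rule (4.10) of [13]. Estimate (3.7) reads $S^{-1}-A_c^{-1}\le\frac12I$, while the Fourier analysis of that stencil in [13] gives $\frac18I$.

For $a\gg b$, standard coarsening has $\rho=1+a/b$, whereas removing every other vertical line has $\rho=1$. Condition (2.6) thus selects semi-coarsening.

## 4 Practical issues

Theorem 3.2 does not bound the cost of a cycle, because an admissible coarsening may remove few nodes. We obtain linear cost by smoothing only where heights are small, as is done on locally refined meshes. The constants in this section are large and have not been optimized.

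### 4.1 Choice of the coarse nodes

**Lemma 4.1** *If no two nodes of $F$ are adjacent in $T$, then $\delta=\max_F\tau_x$.*

**Proof** Let $x\in F$ and $p\in K_x$. The convex function $z\mapsto\sigma(z)-\sigma(x)-p\cdot(z-x)$ is nonnegative and vanishes at $x$, so it is nondecreasing along rays from $x$. Its minimum over the other vertices is therefore attained at a neighbour of $x$, and this neighbour lies in $C\cup\Gamma$. Hence $(g-g^c)(p)=\gamma_x(p)$. Outside the sets $K_x$ with $x\in F$, we have $g=g^c$. The claim follows from (2.5). ■

Thus $\rho$-admissible coarsenings with diagonal $A_{11}$ exist for every $\rho\ge1$. We also need coarsenings that raise the smallest height by a fixed factor. Put

$$L=2400,\qquad t=\min_X\tau_x,\qquad Z=\{x\in X:\tau_x\le Lt\}.$$

**Lemma 4.2** *There is a splitting with $F\subset Z$, $|F|\ge|Z|/6$ and $\delta\le2Lt$, such that the heights and areas of the coarse network satisfy*

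$$\tau^c_x\ge16t\quad(x\in C),\qquad\mu_x^c\le9\mu_x\quad(x\in X\setminus Z).$$

**Proof** Planar graphs are 6-colourable, so $Z$ contains an independent set with at least $|Z|/6$ nodes. Remove it. By Lemma 4.1 the gap is at most $Lt$. Primes refer to the resulting network, whose heights are still at least $t$.

For $x\in X'$, let $p_x$ be the centroid of $K_x'$. For $y\in X'\cup\Gamma$ with $y\neq x$, draw an arc $x\to y$ if $(g_x-g_y)(p_x)<16t$. A nonnegative affine function on a planar convex body is at most three times its value at the centroid. Hence

$$x\to y\quad\Longrightarrow\quad0\le g_x-g_y\le48t\ \text{ on }K'_x.\tag{4.1}$$

By the theorem of Chvátal and Lovász [4], every finite directed graph has an independent set that can be reached from each vertex along at most two arcs. Here this set contains $\Gamma$, since no arc leaves $\Gamma$. Write it as $C\cup\Gamma$.

Independence gives $\tau_x^c\ge16t$ on $C$, by evaluation at $p_x$. Each $x\in X'\setminus C$ has an outgoing arc. By (4.1), $\tau_x\le\tau_x'\le48t$, so $x\in Z$.

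To bound the gap of this second step, let $x\in X'\setminus C$ and $p\in K'_x$. If an arc leads from $x$ to $C\cup\Gamma$, then $(g'-g^c)(p)\le48t$. Otherwise $x\to y\to z$ with $y\in X'$ and $z\in C\cup\Gamma$. Then $\gamma'_y(p)\ge-48t$, while a maximizer $q$ of $\gamma'_y$ has $\gamma'_y(q)\ge t$. By concavity, $r=q+(p-q)/49$ lies in $K'_y$. Applying (4.1) at $q$ and $r$ gives

$$(g_y-g_z)(p)=49\,(g_y-g_z)(r)-48\,(g_y-g_z)(q)\le49\cdot48\,t .$$

Thus $g'-g^c\le50\cdot48\,t=Lt$ everywhere, and the total gap is at most $2Lt$.

Finally, let $x\notin Z$ and let $q$ maximize $\gamma_x$, so that $\gamma_x(q)>Lt$. For $p\in K^c_x$ we have $\gamma_x(p)\ge(g^c-g)(p)\ge-2Lt$. By concavity, $q+(p-q)/3\in K_x$. Hence $\mu^c_x\le9\mu_x$. ■

### 4.2 Nodes of high degree

A node of $Z$ may have many neighbours outside $Z$, which makes it expensive to relax. The next lemma removes this difficulty by Maurey's sampling argument [15].

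**Lemma 4.3** *For every integer $N\ge1$ there is a matrix $\widetilde A$ with at most $3N+1$ nonzero entries per row such that*

$$\|(\widetilde A-A)u\|_{\Lambda^{-1}}\le N^{-1/2}\,\|Au\|_{\Lambda^{-1}}\qquad\forall u.\tag{4.2}$$

*Rows of $A$ with at most $3N+1$ nonzero entries may be left unchanged.*

**Proof** Fix $x$. The map $a\mapsto(c_{xy}(a))_y$ identifies $\mathcal V_x$ with the solutions of $\sum_yc_y(y-x)=0$. Consider

$$\mathcal K=\{a\in\mathcal V_x:\ c_{xy}(a)\ge0\ \ \forall y,\quad Q_x(a,\sigma)=\mu_x\}.$$

This set contains $\sigma$. It is bounded, since $2\mu_x\ge\tau_x\sum_yc_{xy}(a)$ as in the proof of (3.5). It is cut out of the nonnegative orthant by three linear equations, so its extreme points have at most three nonzero coordinates.

Write $\sigma$ as the mean of a random extreme point $a$. Since $\sigma$ lies in the kernel of $\Delta_x$ and $a$ is convex near $x$,

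$$\Delta_x(a-\sigma,a-\sigma)=\mu_x-Q_x(a,a)\le\mu_x.$$

For the average $b$ of $N$ independent copies of $a$, the expectation of $\Delta_x(b-\sigma,b-\sigma)$ is therefore at most $\mu_x/N$. Fix a realization satisfying this bound, and set

$$(\widetilde Au)_x=\sum_yc_{xy}(b)\bigl(\bar u(x)-\bar u(y)\bigr).$$

For a short row, take $b=\sigma$ instead. As $Q_x(b-\sigma,\sigma)=0$, (3.1) gives $((\widetilde A-A)u)_x=2\Delta_x(b-\sigma,\bar u)$. By the Cauchy–Schwarz inequality, its square is at most $4\mu_x\Delta_x(\bar u,\bar u)/N$. Divide by $\mu_x$, sum over $x$, and use (3.4). ■

### 4.3 Computational complexity of one cycle

Apply Lemma 4.2 repeatedly until $X_\ell=\emptyset$, and attach the index $k$ to the objects of level $k$. In particular, $P_k$ interpolates from level $k+1$ to level $k$. Then

$$t_{k+1}\ge16\,t_k\quad(k<\ell-1),\qquad\sum_k|Z_k|\le6n .\tag{4.3}$$

Let $R_k$ now be the diagonal matrix equal to $\frac12D_k^{-1}$ on $Z_k$ and to zero elsewhere. With $M_\ell$ empty, define

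$$M_k=2R_k-R_kA_kR_k+(I-R_k\widetilde A_k)\,P_kM_{k+1}P_k^T\,(I-\widetilde A_k^TR_k).\tag{4.4}$$

When no row is compressed, this is the usual symmetric V cycle with one damped Jacobi pre- and post-smoothing step on $Z_k$.

**Theorem 4.1** *There are absolute constants $N$ and $\kappa_0$ such that, for every lifted network with $n$ unknowns, the matrix $M_0$ in (4.4) is symmetric positive definite, can be applied in $\mathcal O(n)$ operations, and satisfies $\kappa(M_0A)\le\kappa_0$.*

**Proof** Level $k$ uses only the $Z_k\times Z_k$ block of $A_k$, the rows of $\widetilde A_k$ indexed by $Z_k$, and the rows of $P_k$ indexed by $F_k\subset Z_k$. These have at most $7|Z_k|$, $(3N+1)|Z_k|$ and $3|Z_k|$ nonzero entries, respectively. If vectors are updated in place, (4.3) bounds the total cost by $\mathcal O(Nn)$.

For the spectral bound, fix $f_0$ and define

$$e_k=R_kf_k,\qquad f_k^\circ=f_k-A_ke_k,\qquad f_k'=f_k-\widetilde A_k^Te_k,\qquad f_{k+1}=P_k^Tf_k' .$$

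Then

$$f_0^TM_0f_0=\sum_kq_k,\qquad q_k:=f_k^T(2R_k-R_kA_kR_k)f_k=\|f_k\|^2_{A_k^{-1}}-\|f^\circ_k\|^2_{A_k^{-1}}.\tag{4.5}$$

We use the mutually dual norms

$$|f|_k^2=t_k\,f^T\Lambda_k^{-1}f,\qquad\|v\|_k^2=t_k^{-1}\,v^T\Lambda_kv,$$

extending vectors on subsets of $X_k$ by zero. Put $a_k=|f_k|_k$ and $a_\ell=0$, and let $z_k$ be the same norm of the restriction of $f_k$ to $Z_k$. Below, $c$ denotes absolute constants that do not depend on $N$.

*Bounds on one level.* By (3.5), $A_k\le2D_k\le4\Lambda_k/t_k$. With (4.2) and duality, this gives

$$|A_kv|_k^2\le4\,v^TA_kv,\qquad|A_kv|_k\le4\|v\|_k,\qquad|\widetilde A_k^Tv|_k\le8\|v\|_k .\tag{4.6}$$

For $x\in Z_k$, apply (3.8) with $F=\{x\}$ to the unit vector at $x$. By (4.6),

$$\mu_x\le4\tau_x^2d_x/t_k\le4L^2t_kd_x.$$

The nonzero entries of $R_k$ therefore lie between $t_k/(4\mu_x)$ and $2L^2t_k/\mu_x$. Since $R_kA_kR_k\le R_k$, we obtain

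$$q_k\ge z_k^2/4,\qquad\|e_k\|_k+|f_k^\circ-f_k|_k+|f_k'-f_k|_k\le c\,z_k.\tag{4.7}$$

Next apply (3.8), for the actual splitting of level $k$, to $u=(0,v)$. By (4.6), the fine rows of $P_k$ define an operator of norm at most $8L$ for $\|\cdot\|_k$. Its transpose has the same bound for $|\cdot|_k$. Because $F_k\subset Z_k$, it follows from (4.7) that

$$\bigl|f_{k+1}-f_k|_{X_{k+1}}\bigr|_k\le c\,z_k.\tag{4.8}$$

*Nodes that are not relaxed.* If $x\in X_k\setminus Z_k$, then $x\in X_{k+1}$, and Lemma 4.2 gives

$$\frac{t_k}{\mu_x^{(k)}}\le\frac9{16}\,\frac{t_{k+1}}{\mu_x^{(k+1)}}.$$

With (4.8), this yields $a_k\le c\,z_k+\frac34a_{k+1}$. Taking Euclidean norms with respect to $k$ and using (4.7),

$$\sum_ka_k^2\le c\sum_kz_k^2\le c\sum_kq_k.\tag{4.9}$$

*Summation over the levels.* By (4.5) and telescoping,

$$f_0^TA^{-1}f_0=\sum_k(q_k+r_k+s_k),$$

where

$$r_k=\|f_k^\circ\|^2_{A_k^{-1}}-\|f_k'\|^2_{A_k^{-1}}=e_k^T(\widetilde A_k-A_k)A_k^{-1}(f_k^\circ+f_k'),$$

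$$s_k=f_k'^T\bigl(A_k^{-1}-P_kA_{k+1}^{-1}P_k^T\bigr)f_k' .$$

By (4.2) and (4.7), $|r_k|\le cN^{-1/2}a_k^2$. By (3.9) and (4.7), $0\le s_k\le4L|f'_k|_k^2\le c\,a_k^2$. Hence (4.9) provides absolute constants $c_1,c_2$ such that

$$(1-c_1N^{-1/2})\,f_0^TM_0f_0\le f_0^TA^{-1}f_0\le c_2\,f_0^TM_0f_0 .$$

The theorem follows with $N\ge4c_1^2$ and $\kappa_0=2c_2$. ■

By Remark 3.1, the same conclusion holds for every planar M-matrix, with $\kappa_0$ replaced by $(1+\varepsilon)\kappa_0$.

### 4.4 Set-up and limitations

The embedding (2.3) requires two solves with the system matrix. The two coordinate vectors play the role of the test vectors in adaptive multigrid, and no further solves are needed on the coarser levels. The remaining steps are convex hull computations, small linear programs and greedy selections. The samples in Lemma 4.3 can be chosen deterministically by conditional expectations. The set-up therefore takes polynomially many arithmetic operations.

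We do not claim a linear cost set-up, so the running time question for planar algebraic multigrid raised in [1] is not settled here. The analysis assumes exact arithmetic, and Tutte embeddings can contain very small triangles. The number of levels is only bounded by $n$. No numerical experiments are reported. Finally, the proofs use planarity of the network together with its ground, so general reaction terms and 3D problems are not covered.
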